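# Optimal Active Feature Multi-Selection via Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are noisy judgments, a predictor must decide which of $d$ features to query and how often, using only $B$ judgments per object. Sabato and Kalai (2013) introduced this *feature multi-selection* problem and solved it for uncorrelated features. For correlated features they gave a greedy heuristic without an approximation guarantee. In this paper, we settle the correlated case. Suppose that noise accounts for at least a fraction $\gamma$ of the variance of each judgment. We show that a Lasso-based strategy with $B$ judgments matches the best predictor with $\gamma B$ judgments, and that replacing $\gamma$ by any larger constant is NP-hard. When the distribution is unknown, we give an efficient active learner that attains any constant below $\gamma$, up to relative error $\varepsilon$, from $O(B\log d/\varepsilon)$ labeled objects. With $k$ passively collected judgments per feature and object, it needs $O((B/\varepsilon+B^2/k)\log d)$ objects. Both rates are optimal when $d\ge B^2$, and neither needs an eigenvalue condition. Finally, we extend the strategy to unequal costs and determine the approximability of Bayesian experimental design with prescribed targets.

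## 1 Introduction

Many useful features are opinions. A crowd worker rates a photograph, or a sampled language model grades an answer. Asking the same question again reduces the noise, but each repetition uses budget that could have paid for another question. Sabato and Kalai (2013) formalized this trade-off for linear regression. Their algorithm is provably near-optimal when the features are uncorrelated. For general covariance, they bound the error of a loss estimate and then optimize that estimate greedily.

This leaves two questions open. The first is how close an efficient algorithm can come to the best allocation. The strongest explained-variance guarantee we know of follows from weak submodularity (Das and Kempe, 2011). It gives a fraction $1-e^{-\gamma}$ of the optimum, which never exceeds $0.64$. The second is how much training data is needed, and whether it helps to choose the training judgments adaptively.

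Our starting point is an idea that Wang, Chen, Jamieson and Du (2023) used for multi-task representation learning. They write a target task as a combination $\nu$ of source tasks, so that drawing $n_t$ samples from task $t$ contributes error $\sum_t\nu(t)^2/n_t$. Optimizing the allocation first gives $n_t\propto|\nu(t)|$ and turns this error into $\|\nu\|_1^2/N_{tot}$. The choice of sources then becomes an $L_1$ problem.

The same error term appears in multi-selection, with features in place of tasks and with the samples drawn at prediction time. There are two new difficulties. Wang et al. let the budget grow, whereas our budget is far below the number of features, so integrality matters. They also estimate $\nu$ under a singular value condition, whereas our features may be arbitrarily collinear.

### 1.1 Our Contributions

- We show that the $L_1$ strategy with $B$ judgments matches the optimum with $\gamma B$ judgments. At equal budgets it explains a fraction $\gamma$ of the optimal variance, improving on $1-e^{-\gamma}$, and its loss is within a factor $1/\gamma$ of optimal. (Section 3.1)
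- We prove that improving any of these three constants is NP-hard, for every $\gamma\in(0,1)$. (Section 3.2)
- We give a learner that uses the $L_1$ strategy during training, together with matching lower bounds on the number of labeled objects. At constant accuracy and for $d\ge B^2$, it buys $O(dB\log d)$ judgments, while every passive learner needs $\Omega(dB^2\log d)$. (Section 3.3)
- We extend the strategy to unequal costs and vector labels. This yields the exact approximation threshold for Bayesian design with prescribed targets. (Section 4)

The algorithms are built from classical tools, which we credit in Appendix A.

## 2 Preliminaries

### 2.1 Notation

We write $[d]=\{1,\dots,d\}$ and assume $d\ge3$. The function $\operatorname{sign}$ acts coordinatewise, with $\operatorname{sign}(0)=0$. Terms of the form $0/0$ in a sum are zero. A *random sign* is uniform on $\{\pm1\}$.

### 2.2 Problem Setup

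**Data generation.** A random object $O$ has a label $Y=Y(O)$ with $0<\mathbb EY^2<\infty$. Each query to feature $a\in[d]$ returns a fresh judgment $X_a$. Given $O$, all judgments are independent, and those of feature $a$ are identically distributed with mean $x_a=x_a(O)$. The noise level is $\sigma_a^2=\mathbb E(X_a-x_a)^2$. We call $\mathbb EY^2$, $\mathbb E[Yx]$, $\mathbb E[xx^\top]$ and $(\sigma_a^2)_a$ the *moments*. No linear model for $Y$ is assumed.

**Predictors.** A predictor is a pair $(w,r)\in\mathbb R^d\times\mathbb Z_{\ge0}^d$ with $w_a=0$ whenever $r_a=0$. It averages $r_a$ judgments of each feature $a$ and combines the averages with weights $w$. Its budget is $\sum_ar_a$, and its mean squared error is

$$
\ell(w,r)=R(w)+\sum_a\frac{\sigma_a^2w_a^2}{r_a},\qquad R(w):=\mathbb E(Y-w^\top x)^2 .
$$

**Goal.** We compete with

$$
\mathrm{OPT}(B):=\min\Big\{\ell(w,r):\sum_ar_a\le B\Big\}.
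$$

The *explained variance* of a predictor is $\mathbb EY^2-\ell(w,r)$. The optimal *signal-to-noise ratio* $S(B)$ is defined by $\mathrm{OPT}(B)=\mathbb EY^2/(1+S(B))$.

**Assumption 2.1** (noisy judgments). For every $a$, $\mathbb EX_a^2\le1$ and $\sigma_a^2\ge\gamma$, where $\gamma\in(0,1)$.

The first condition only fixes the scale. For standardized judgments, the second says that two judgments of the same feature and object have correlation at most $1-\gamma$. Some such parameter is necessary, because the noiseless problem is sparse regression. None of our algorithms needs to know $\gamma$.

### 2.3 Scope of Algorithms in This Paper

When the moments are known, they are given as rational numbers. Polynomial time then means polynomial in their encoding length and in $B$.

When they are unknown, a *learner* receives $m$ independent labeled objects and buys at most $N$ judgments on them. An *active* learner chooses its queries adaptively. A *passive* learner fixes them in advance. A passive learner is *$k$-uniform* if it buys $k\ge2$ judgments of every feature on every object, as in Sabato and Kalai (2013).

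**Definition 2.2** (competitive learner). A learner is $(\phi,\varepsilon)$-*competitive* at budget $B$ if it outputs a predictor of budget at most $B$ with

$$
\mathbb E\,\ell(\hat w,\hat r)\le(1+\varepsilon)\,\mathrm{OPT}(\phi B).
$$

**Definition 2.3** ($L_1$ strategy). Given $w\ne0$ and an integer $B\ge1$, draw $B$ features independently with probabilities $|w_a|/\|w\|_1$. Let $\hat r_a$ count the draws of $a$, and set $\hat w_a=\|w\|_1\operatorname{sign}(w_a)\hat r_a/B$. For $w=0$, return the zero predictor.

## 3 Main Results

### 3.1 The $L_1$ Strategy with Known Moments

For real $B>0$, consider the Lasso program with squared penalty

$$
F_B(w):=R(w)+\frac{\|w\|_1^2}{B},\qquad L(B):=\min_wF_B(w).
$$

It bounds the combinatorial problem from both sides.

**Lemma 3.1.** *Let Assumption 2.1 hold.*

1. *For every $w$ and integer $B\ge1$, the $L_1$ strategy satisfies $\mathbb E\,\ell(\hat w,\hat r)\le F_B(w)$.*
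2. *Every predictor with $\sum_ar_a/\sigma_a^2\le B$ satisfies $F_B(w)\le\ell(w,r)$. In particular, $L(B)\le\mathrm{OPT}(\gamma B)$.*

**Theorem 3.2.** *Let Assumption 2.1 hold. Given the moments and an integer $B\geq 1$, a deterministic polynomial-time algorithm finds a predictor of budget at most $B$ such that, for every $B_0\ge1$,*

$$
\ell(\hat w,\hat r)\le L(B)\le\frac{\mathbb EY^2}{1+\min\{1,\gamma B/B_0\}\,S(B_0)}. \tag{1}
$$

*Its loss is therefore at most $\min\{\mathrm{OPT}(\gamma B),\mathrm{OPT}(B)/\gamma\}$. Its explained variance is at least $\gamma$ times the optimum at budget $B$.*

**Discussion.** One can treat the $dB$ possible judgments as separate regressors. Their normalized second-moment matrix has smallest eigenvalue at least $\gamma$, which is how Das and Kempe (2011) give greedy selection the ratio $1-e^{-\gamma}$. Our ratio is larger for every $\gamma$ and tends to one as $\gamma\to1$. Part 2 of the lemma also shows that only the noise levels of the features used by the competitor matter.

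**Example: a feature that cancels an error.** Let $Y,Z$ be independent random signs, and take $\pm1$ judgments with means $x_1=(Y+Z)/4$ and $x_2=Z/4$. The second feature is independent of the label, so scoring features one at a time discards it. Without it, the loss is at least $1/2$ at any budget. The vector $w=(4,-4)$ shows that $L(B)\le64/B$.

### 3.2 Can an Efficient Algorithm Do Better?

The factor $\gamma$ might appear to be an artifact of random rounding. We show that it is the computational threshold at every signal-to-noise ratio.

**Theorem 3.3.** *Fix rationals $\gamma,\delta\in(0,1)$ and $\beta,S>0$. Given moments satisfying Assumption 2.1 and an integer $n\le d$, it is NP-hard to distinguish*

$$
\text{YES: }\ S(n)\ge(1-\delta)S\qquad\text{from}\qquad\text{NO: }\ S(\beta n)\le(1+\delta)\gamma\beta S .
$$

For statements about learners we use one more condition.

**Assumption 3.4** (bounded judgments). $|X_a|\le M$ for every $a$, where $M\ge1$ is known.

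**Corollary 3.5.** *Fix $\gamma\in(0,1)$ and $\phi>\gamma$. Unless P = NP, no polynomial-time algorithm with budget $B$ guarantees any one of the following under Assumption 2.1:*

1. *loss at most $\mathrm{OPT}(\phi B)$;*
2. *loss at most $\mathrm{OPT}(B)/\phi$;*
3. *explained variance at least $\phi$ times the optimum at budget $B$.*

*Unless NP = RP, no learner with running time $\mathrm{poly}(d,B,M,1/\varepsilon)$ is $(\phi,\varepsilon)$-competitive under Assumptions 2.1 and 3.4.*

**Discussion.** In our reduction from Label Cover, each feature is the label plus a nuisance term that repetition cannot remove. A satisfying labeling selects $n$ features whose nuisance terms almost cancel, leaving noise about $\gamma$ per judgment. If there is no good labeling, the noise per judgment stays close to one. The main work is to prove this for arbitrary signed weights and uneven allocations.

### 3.3 Learning Algorithm and Theory

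The minimizer of $F_B$ need not be identifiable, so we do not try to recover it. We instead run stochastic mirror descent on the objective. The $L_1$ strategy supplies an unbiased prediction whose mean squared error is at most $F_B(w)$. The gradient noise is thus controlled by the quantity being minimized.

**Algorithm 1: L1 Multi-Selection**

*Input:* an integer $B\geq1$, accuracies $\varepsilon,\Delta\in(0,1]$, and a mode (active or $k$-uniform).

1. Set $\kappa=1$ in active mode and $\kappa=\max\{1,B/(k-1)\}$ otherwise. Set $\theta_1=0$, $q=2\ln d$, $\Phi(\theta)=\frac12\|\theta\|_q^2$, and
$$
\eta=\frac{\min\{\varepsilon,\Delta/\kappa\}}{150M^2\ln d},\qquad m=\Big\lceil\frac B{\eta\Delta}\Big\rceil .
$$
2. For $t=1,\dots,m$, set $w_t=\nabla\Phi(\theta_t)$ and take a new object with label $Y_t$.
   - In active mode, let $\hat Y_t$ be the prediction of the $L_1$ strategy for $(w_t,B)$. Otherwise, use weights $w_t$ and $k-1$ judgments per feature.
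   - Buy one further judgment of each feature, forming $X^t\in\mathbb R^d$.
   - Set $\theta_{t+1}=\theta_t-\eta g_t$, where
$$
g_t=2(\hat Y_t-Y_t)X^t+\frac{2+\Delta}{B}\|w_t\|_1\operatorname{sign}(w_t).
$$
3. Return the predictor drawn by the $L_1$ strategy for $\bar w=\frac1m\sum_tw_t$ and $B$.

**Theorem 3.6.** *Under Assumptions 2.1 and 3.4, Algorithm 1 is $(\gamma/(1+\Delta),\varepsilon)$-competitive. More precisely, $\mathbb E\,\ell(\hat w,\hat r)\le(1+\varepsilon)L(B/(1+\Delta))$. It uses*

$$
m=O\Big(M^2B\log d\,\Big(\frac1{\varepsilon\Delta}+\frac{\kappa}{\Delta^2}\Big)\Big)
$$

*objects, with $d+B$ judgments per object in active mode and $dk$ otherwise.*

The number of arithmetic operations is nearly linear in the number of judgments. Since $L(B/(1+\Delta))\le(1+\Delta)L(B)$, setting both accuracies to $\varepsilon/3$ gives a $(\gamma,\varepsilon)$-competitive learner. Hence, unless NP = RP, **efficient $(\phi,\varepsilon)$-competitive learning is possible exactly when $\phi\le\gamma$.**

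The next bounds hold regardless of running time.

**Theorem 3.7.** *Fix $\gamma\in(0,1)$ and $\phi\in(0,1]$. There are constants $c,C>0$, depending only on $\gamma$ and $\phi$, with the following property. Let $B\ge C$, $d\ge CB$ and $\varepsilon\in(0,1]$. If a learner is $(\phi,\varepsilon)$-competitive on all instances satisfying Assumptions 2.1 and 3.4 with $M=1$, then:*

1. *$m\ge cB\log(d/B)/\varepsilon$;*
2. *$N\ge c\,dB/\varepsilon$;*
3. *if the learner is passive, $N\ge c\,dB^2\log(d/B)$.*

**Discussion.** Fix $\phi<\gamma$ and $M$, and let $B$ be large and $d\ge B^2$. A $k$-uniform learner has $N=mkd$, so the two theorems give the following optimal rates.

| Training protocol | Labeled objects |
|---|---|
| Active | $\Theta(B\log d/\varepsilon)$ |
| $k$-uniform, any $k\ge2$ | $\Theta\big((B/\varepsilon+B^2/k)\log d\big)$ |

At constant $\varepsilon$, active training saves a factor of order $B$ in judgments over every passive design. A faint feature may need many repetitions before we can see which other features cancel its errors. A passive learner does not know which feature this is, and must repeat them all.

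## 4 Extension: Unequal Costs and Bayesian Design

Suppose that a judgment of feature $a$ costs $c_a>0$, so the budget of a predictor is $\sum_ac_ar_a$. We also allow $Y\in\mathbb R^p$, with weights $w_a\in\mathbb R^p$ and squared Euclidean loss. Define $\mathrm{OPT}$ and $S$ accordingly, and let

$$
L_c(B):=\min_w\Big\{R(w)+\frac1B\Big(\sum_a\sqrt{c_a}\,\|w_a\|_2\Big)^2\Big\}.
$$

**Theorem 4.1.** *Under Assumption 2.1, $L_c(B)$ satisfies the second inequality in (1), with $\mathbb E\|Y\|_2^2$ in the numerator. For every fixed $\varepsilon>0$, one can find in polynomial time a random predictor with expected cost at most $B$ and expected loss at most $(1+\varepsilon)L_c(B)$. For unit costs and integer $B$, both guarantees can be met deterministically.*

Now consider Bayesian linear regression with a centered Gaussian parameter $\vartheta$. Experiment $a$ returns $f_a^\top\vartheta$ plus independent $\mathcal N(0,\sigma^2)$ noise. We choose $B$ experiments, with repetition, to minimize the total posterior variance of $p$ prescribed linear targets. This is a standard objective in transductive active learning (Hübotter et al., 2024).

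**Corollary 4.2.** *Fix a rational $\rho>0$, and consider instances with $\operatorname{Var}(f_a^\top\vartheta)\le\rho\sigma^2$ for all $a$. Every constant approximation ratio above $1+\rho$ is achievable in polynomial time. Every constant ratio below $1+\rho$ is NP-hard to achieve, even for one target.*

## 5 Conclusion

We determined the computational threshold of feature multi-selection for arbitrary correlations, and its label complexity under active and uniform passive training. Sampling in proportion to the absolute weights attains the threshold at prediction time and the optimal label complexity at training time. Some finer questions remain. Our bounds on the number of actively chosen judgments differ by a factor $\log d$. The learning guarantees hold in expectation, and we have not determined the optimal dependence on the slack $\Delta$.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
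- K. Axiotis, M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *ICML*, 2020.
- A. Barron, A. Cohen, W. Dahmen, R. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.*, 2008.
- N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir. Efficient learning with partially observed attributes. *JMLR*, 2011a.
- N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir. Online learning of noisy data. *IEEE Trans. Inf. Theory*, 2011b.
- L. Chamon, A. Ribeiro. Approximate supermodularity bounds for experimental design. *NeurIPS*, 2017.
- C. Cowen-Breen et al. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.
- A. Das, D. Kempe. Submodular meets spectral. *ICML*, 2011.
- G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.
- U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
- D. Foster, H. Karloff, J. Thaler. Variable selection is hard. *COLT*, 2015.
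- C. Gentile. The robustness of the p-norm algorithms. *Machine Learning*, 2003.
- C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity. *ICML*, 2019.
- E. Hazan, T. Koren. Linear regression with limited observation. *ICML*, 2012.
- J. Hübotter, B. Sukhija, L. Treven, Y. As, A. Krause. Transductive active learning: theory and applications. *NeurIPS*, 2024.
- S. Kakade, S. Shalev-Shwartz, A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 2012.
- M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.
- H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. Preprint, 2026.
- *More models or more samples? Budget-aware selection for correlated LLM ensembles.* arXiv:2612.47784.
- S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. Preprint, 2026.
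- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- S. Sabato, A. Kalai. Feature multi-selection among subjective features. *ICML*, 2013.
- G. Sagnol, E. Pauwels. An unexpected connection between Bayes A-optimal designs and the group lasso. *Statistical Papers*, 2019.
- S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- Y. Wang, Y. Chen, K. Jamieson, S. S. Du. Improved active multi-task representation learning via Lasso. *ICML*, 2023.

## A Related Work

**Allocation and the Lasso.** The link between optimal allocation and $L_1$ geometry goes back to Elfving (1952). Sagnol and Pauwels (2019) identify fractional Bayesian designs with a squared group Lasso. Our rounding is Maurey's sampling argument (Pisier, 1981), which Shalev-Shwartz et al. (2010) used to sparsify predictors. Lemma 3.1 combines these known ideas. To our knowledge, the matching hardness and the training complexities are new.

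**Greedy selection and hardness.** The ratio $1-e^{-\gamma}$ is optimal for general weakly submodular functions given by a value oracle (Harshaw et al., 2019), so improving it requires more structure. Chamon and Ribeiro (2017) and Mussmann (2026) analyze greedy Bayesian design. The latter obtains a risk ratio of order $1+\rho$ and shows that this order is tight for greedy. Corollary 4.2 gives the exact constant over all efficient algorithms.

Budget increases of order $1/\gamma$, with larger constants, can also be derived from sparse approximation results such as Barron et al. (2008); see also Axiotis and Sviridenko (2020). Foster et al. (2015) prove hardness for noiseless variable selection. Lin et al. (2026) give a condition-number barrier under a small-set expansion hypothesis. Neither determines the threshold here.

**Learning from few or noisy attributes.** Sampling attributes in proportion to $|w_a|$ during training appears in Cesa-Bianchi et al. (2011a) and Hazan and Koren (2012). Independent copies are used to debias gradients by Cesa-Bianchi et al. (2011b). Those works bound additive error against a norm ball, while we bound relative error against the best budgeted predictor. Our update is the $p$-norm algorithm (Gentile, 2003), analyzed by a self-bounding argument as in Srebro et al. (2010). Recent work on query allocation treats different objectives: mean estimation (Cowen-Breen et al., 2026) and the selection of language-model ensembles (arXiv:2612.47784).

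## B Technical Notation

For a predictor $(w,r)$ with $w\ne0$, define its signal coefficient and its noise by

$$
\alpha=\frac{\mathbb E[Yw^\top x]}{\mathbb EY^2},\qquad \mathcal V=\mathbb E(w^\top x-\alpha Y)^2+\sum_a\frac{\sigma_a^2w_a^2}{r_a}>0 .
$$

By orthogonality, $\ell(tw,r)=(1-t\alpha)^2\,\mathbb EY^2+t^2\mathcal V$. The minimum over $t$ is $\mathbb EY^2/(1+\alpha^2\mathbb EY^2/\mathcal V)$. Hence, for $B\ge1$,

$$
S(B)=\max\Big\{\frac{\alpha^2\,\mathbb EY^2}{\mathcal V}: w\ne0,\ \sum_ar_a\le B\Big\}. \tag{2}
$$

## C Proof of Theorem 3.2

**Proof of Lemma 3.1.** For part 1, the case $w=0$ is immediate. Otherwise the prediction is the average of $V_1,\dots,V_B$, where $V_j$ is $\|w\|_1\operatorname{sign}(w_{a_j})$ times a fresh judgment of the $j$-th drawn feature $a_j$. Given the object, these variables are independent with mean $w^\top x$. Also $\mathbb EV_j^2\le\|w\|_1^2$. The bias–variance decomposition gives the claim.

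Part 2 follows from the Cauchy–Schwarz inequality

$$
\|w\|_1^2\le\Big(\sum_a\frac{r_a}{\sigma_a^2}\Big)\Big(\sum_a\frac{\sigma_a^2w_a^2}{r_a}\Big). \tag{3}
$$

∎

**Proof of Theorem 3.2.** Writing $w=w^+-w^-$ with $w^\pm\ge0$ turns the minimization of $F_B$ into a convex quadratic program. Such programs can be solved exactly in polynomial time (Kozlov et al., 1980).

Apply the $L_1$ strategy to a minimizer, and fix the draws one at a time so that the conditional expected loss never increases. This conditional expectation is a linear combination of $\mathbb EY^2$ and the conditional expectations of $YV_j$ and $V_jV_{j'}$. All of these are computable from the moments. The final loss is at most $L(B)$.

Let $(w,r)$ attain (2) at budget $B_0$, and put $\tau=\min\{1,\gamma B/B_0\}$. By (3), $\|w\|_1^2/B\le\tau^{-1}\sum_a\sigma_a^2w_a^2/r_a$. Therefore

$$
F_B(tw)\le(1-t\alpha)^2\,\mathbb EY^2+t^2\mathcal V/\tau .
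$$

Minimizing over $t$ proves (1). The remaining claims follow from Lemma 3.1 and, with $S=S(B)$, from

$$
\frac{1+S}{1+\gamma S}\le\frac1\gamma,\qquad \frac{\gamma S}{1+\gamma S}\ge\gamma\frac{S}{1+S}.
$$

∎

## D Proof of Theorem 3.3

A Label Cover instance consists of a bipartite graph $(U,V,E)$, alphabets $\mathcal A$ and $\mathcal C$, and a map $\pi_{uv}:\mathcal A\to\mathcal C$ for each edge. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. We write $\Gamma(\cdot)$ for neighborhoods.

**Theorem D.1** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). *For every $\zeta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\zeta$. This holds for biregular graphs whose degrees and alphabet sizes depend only on $\zeta$.*

**Step 1: Construction.** Choose a rational $\omega\in(0,(1-\gamma)/3)$ so small that $\gamma/(\gamma+\omega)\ge1-\delta$ and $(1-3\omega)^{-1}\le1+\delta$. Set

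$$
c=1-\gamma-2\omega,\qquad K=\lceil2/\omega^2\rceil,\qquad \zeta=\min\{1/2,\ \beta\omega^2/(2K)\}.
$$

Take an instance from Theorem D.1 with $n=|U|$ and left degree $D$. By taking disjoint copies, we may assume $\gamma S/n\le\omega$ and $\beta n\ge1$.

An object consists of the following independent centered variables:

- the label $Y$, with variance $\gamma S/n$;
- $g_u$ for $u\in U$, with variance $\omega$;
- $\xi_{uvj}$ for $uv\in E$ and $j\in\mathcal C$, with variance $c/D$.

Let $\bar\xi_{vj}$ be the average of $\xi_{uvj}$ over $u\in\Gamma(v)$. There is one feature for each $(u,i)\in U\times\mathcal A$, with mean

$$
x_{ui}=Y+g_u+\sum_{v\in\Gamma(u)}\big(\xi_{uv\,\pi_{uv}(i)}-\bar\xi_{v\,\pi_{uv}(i)}\big).
$$

A judgment adds independent centered noise of variance $\gamma$. Its second moment is at most $\omega+\omega+c+\gamma=1$, so Assumption 2.1 holds. The moments are rational and computable in polynomial time.

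For a predictor $(w,r)$, put $s_u=\sum_iw_{ui}$ and $W_{uvj}=\sum_{i:\pi_{uv}(i)=j}w_{ui}$. By independence,

$$
\alpha=\sum_us_u,\qquad \mathcal V=cQ+\omega\|s\|_2^2+\gamma\sum_{u,i}\frac{w_{ui}^2}{r_{ui}}, \tag{4}
$$

where

$$
Q=\frac1D\sum_{v,j}\ \min_{t\in\mathbb R}\sum_{u\in\Gamma(v)}(W_{uvj}-t)^2 .
$$

**Step 2: Completeness.** Given a satisfying labeling, put $w_{ui}=r_{ui}=1$ when $i$ is the label of $u$, and zero otherwise. Then $W_{uvj}$ does not depend on $u\in\Gamma(v)$, so $Q=0$. Thus $\alpha=n$ and $\mathcal V=(\omega+\gamma)n$. By (2), $S(n)\ge S\gamma/(\gamma+\omega)\ge(1-\delta)S$.

**Step 3: Low value prevents cancellation.** Suppose that every labeling satisfies at most a fraction $\zeta$ of the edges. Consider any predictor of budget at most $\beta n$. Let $A_u=\{i:w_{ui}\ne0\}$ and $k_u=|A_u|$, so that $\sum_uk_u\le\beta n$. Call $u$ *light* if $k_u\le K$. At most $\beta n/K$ vertices are not light.

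Let $\Gamma'(v)$ be the set of light neighbors of $v$, and define

$$
m_v=\max_j\big|\{u\in\Gamma'(v):j\in\pi_{uv}(A_u)\}\big|,\qquad p_v=m_v/|\Gamma'(v)|,
$$

with $p_v=0$ if $\Gamma'(v)$ is empty. Label each $v$ by a maximizing $j$. Label each light $u$ with $A_u\ne\emptyset$ uniformly from $A_u$, and label the other vertices arbitrarily. This satisfies at least $\sum_vm_v/K$ edges in expectation, so

$$
\sum_vm_v\le K\zeta nD. \tag{5}
$$

For each pair $(v,j)$, at most $m_v$ of the numbers $W_{uvj}$ with $u\in\Gamma'(v)$ are nonzero. Dropping the other neighbors and applying Cauchy–Schwarz gives

$$
\min_t\sum_{u\in\Gamma(v)}(W_{uvj}-t)^2\ \ge\sum_{u\in\Gamma'(v)}W_{uvj}^2-\frac{\big(\sum_{u\in\Gamma'(v)}W_{uvj}\big)^2}{|\Gamma'(v)|}\ \ge\ (1-p_v)\sum_{u\in\Gamma'(v)}W_{uvj}^2 .
$$

For each edge $uv$, the vector $(W_{uvj})_j$ has sum $s_u$ and at most $k_u$ nonzero entries. Hence $\sum_jW_{uvj}^2\ge s_u^2/k_u$.

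Define $q_u=D^{-1}\sum_{v\in\Gamma(u)}(1-p_v)$ for light $u$, and $q_u=0$ otherwise. Then $q_u\in[0,1]$. The preceding bounds and (5) give

$$
Q\ge\sum_uq_u\frac{s_u^2}{k_u},\qquad \sum_u(1-q_u)\le\frac{\beta n}K+\frac1D\sum_vm_v\le\omega^2\beta n. \tag{6}
$$

**Step 4: Soundness.** Split $\alpha=\sum_uq_us_u+\sum_u(1-q_u)s_u$. Applying Cauchy–Schwarz to each sum and using (6),

$$
|\alpha|\le\sqrt{\beta n}\,\big(\sqrt Q+\omega\|s\|_2\big).
$$

A further application gives $\alpha^2\le\beta n(1/c+\omega)(cQ+\omega\|s\|_2^2)$. We also have $\alpha^2\le\|w\|_1^2\le\beta n\sum_{u,i}w_{ui}^2/r_{ui}$. Since $(1/c+\omega)^{-1}\ge c-\omega$, equation (4) yields

$$
\mathcal V\ge\frac{(c-\omega+\gamma)\alpha^2}{\beta n}=\frac{(1-3\omega)\alpha^2}{\beta n}.
$$

By (2), $S(\beta n)\le\gamma\beta S/(1-3\omega)\le(1+\delta)\gamma\beta S$. ∎

**Proof of Corollary 3.5.** Increasing $\gamma$ slightly, we may assume it is rational. The loss of any predictor can be computed from the moments. It therefore suffices to show that each guarantee separates the two cases of Theorem 3.3.

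For part 1, take $S=1$, a rational $\beta\in(1/\phi,1/\gamma)$, and $\delta$ with $(1+\delta)\gamma\beta<1-\delta$. Put $B=\lfloor\beta n\rfloor$, so that $\phi B\ge n$ for large $n$. The YES upper bound on $\mathrm{OPT}(\phi B)$ is then smaller than the NO lower bound on $\mathrm{OPT}(B)$ by a constant factor.

For parts 2 and 3, take $\beta=1$, $B=n$ and $\delta$ small. As $\delta\to0$, the ratio of the NO and YES loss bounds tends to $(1+S)/(1+\gamma S)$, which exceeds $1/\phi$ for large $S$. The ratio of the explained-variance bounds tends to $\gamma(1+S)/(1+\gamma S)$, which is below $\phi$ for small $S$.

For learners, use the parameters of part 1 and let every variable in the construction be a scaled random sign. Replace the four scales by nearby rationals for which Assumption 2.1 still holds. By (2) and (4), this changes both bounds by an arbitrarily small factor. The instance can now be sampled efficiently, and $M=O(\sqrt D)$ is constant.

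Run the learner with a sufficiently small constant $\varepsilon$. In the YES case, Markov's inequality puts its loss below the NO threshold with probability bounded away from zero. In the NO case this never happens. Thus NP = RP. ∎

## E Proof of Theorem 3.6

Write $P(w)=\|w\|_1^2/B$ and $G=R+(1+\Delta/2)P$. Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds.

**Step 1: The gradient estimate.** Given the past and the current object, $\hat Y_t$ and $X^t$ are independent, with means $w_t^\top x$ and $x$. So $\mathbb E_tg_t$ is a subgradient of the convex function $G$ at $w_t$. In both modes,

$$
\mathbb E_t(\hat Y_t-Y_t)^2\le R(w_t)+\kappa P(w_t).
$$

In active mode this is Lemma 3.1. In $k$-uniform mode it follows from $\sum_a\sigma_a^2w_a^2/(k-1)\le\|w\|_1^2/(k-1)$. Consequently,

$$
\mathbb E_t\|g_t\|_\infty^2\le8M^2(R+\kappa P)(w_t)+\frac{18P(w_t)}{B}\le26M^2(R+\kappa P)(w_t). \tag{7}
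$$

Since $\nabla\Phi$ is homogeneous of degree one, (7) shows by induction that all iterates have finite second moments.

**Step 2: The regret bound.** For $q\ge2$ we have the standard smoothness inequality (see Kakade et al., 2012)

$$
\Phi(\theta+z)\le\Phi(\theta)+\langle\nabla\Phi(\theta),z\rangle+\tfrac{q-1}2\|z\|_q^2 .
$$

Our choice of $q$ gives $\|z\|_q^2\le e\|z\|_\infty^2$. For every $w^*$ we also have $\Phi(\theta)\ge\langle\theta,w^*\rangle-\frac12\|w^*\|_1^2$. Telescoping from $\theta_1=0$ yields

$$
\sum_{t=1}^m\langle g_t,w_t-w^*\rangle\le\frac{\|w^*\|_1^2}{2\eta}+e\eta\ln d\sum_{t=1}^m\|g_t\|_\infty^2 .
$$

**Step 3: Absorbing both error terms.** Take expectations, divide by $m$, and use convexity and (7). The parameters satisfy $26e\eta M^2\ln d\le\frac12\min\{\varepsilon,\Delta/\kappa\}$ and $B/(2\eta m)\le\Delta/2$. Hence

$$
\frac1m\sum_t\mathbb E\Big[G(w_t)-\frac\varepsilon2R(w_t)-\frac\Delta2P(w_t)\Big]\le G(w^*)+\frac\Delta2P(w^*)=F_{B/(1+\Delta)}(w^*).
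$$

By convexity of $F_B=R+P$, the left side is at least $(1-\varepsilon/2)\,\mathbb EF_B(\bar w)$. Minimize over $w^*$ and use $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. The two parts of Lemma 3.1 then give

$$
\mathbb E\,\ell(\hat w,\hat r)\le(1+\varepsilon)\,L\Big(\frac B{1+\Delta}\Big)\le(1+\varepsilon)\,\mathrm{OPT}\Big(\frac{\gamma B}{1+\Delta}\Big).
$$

∎

## F Proof of Theorem 3.7

### F.1 Preparations

Set

$$
\lambda=\sqrt{1-\gamma},\qquad h=\lceil340/\lambda^2\rceil,\qquad s=\Big\lfloor\frac{\phi B}{2h}\Big\rfloor,\qquad K=\frac{4h}\phi,\qquad n=\Big\lfloor\frac{d-1}s\Big\rfloor .
$$

For $C$ large enough, $s\ge1$, $B\le Ks$ and $n\ge d/(2s)\ge d/B\ge25K$.

Reserve one feature $a_0$, and form $s$ disjoint blocks of $n$ other features. Independently and uniformly, choose a hidden feature $J_i$ in each block $i$. Each object carries independent random signs $\xi_a$ for $a\ne a_0$. We set

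$$
x_a=\lambda\xi_a\quad(a\ne a_0),\qquad Z=s^{-1/2}\sum_i\xi_{J_i}.
$$

All judgments take values in $\{\pm1\}$. We use two families of instances.

- **Family I.** Here $x_{a_0}=0$, and $Y$ is $Z$ plus independent Laplace noise of scale $b=1/(8\sqrt\varepsilon)$. This noise has variance $1/(32\varepsilon)$.
- **Family II.** Here $Y$ is an independent random sign, and $x_{a_0}=\mu(Y+Z)$ with $\mu=\lambda/(4\sqrt s)$.

In both families $|x_a|\le\lambda$ for all $a$, so the assumptions hold with $M=1$. Let $A$ be the support of the learner's output, so $|A|\le B$. Let $f$ be the fraction of blocks with $J_i\notin A$.

**Lemma F.1.** *In either family, a $(\phi,\varepsilon)$-competitive learner satisfies $\mathbb Ef\le1/5$ and $I(J;A)\ge\frac s2\ln(d/B)$.*

**Proof.** In Family I, give each $J_i$ weight $1/(\lambda\sqrt s)$ and $h$ judgments. This shows $\mathrm{OPT}(\phi B)\le1/(32\varepsilon)+1/340$. The learner's loss is at least $1/(32\varepsilon)+f$. Therefore $\mathbb Ef\le1/32+2/340\le1/5$.

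In Family II, give $a_0$ weight $1/\mu$ and $hs$ judgments. Give each $J_i$ weight $-1/(\lambda\sqrt s)$ and $h$ judgments. The budget is $2hs\le\phi B$ and $R=0$, so $\mathrm{OPT}(\phi B)\le17/(\lambda^2h)\le1/20$. The learner's loss is at least

$$
\min_t\{(1-t)^2+t^2f\}=\frac f{1+f}\ge\frac f2 .
$$

Again $\mathbb Ef\le1/5$.

Let $H=s(1-f)$ count the hidden features in $A$, and put $t=\ln(n/K)>0$. Under the product of the marginal laws of $J$ and $A$, independence of the blocks gives

$$
\mathbb Ee^{tH}\le\exp(e^tB/n)\le e^s .
$$

The Donsker–Varadhan inequality now gives $I(J;A)\ge\frac45s\ln(n/K)-s$. This is at least $\frac s2\ln(d/B)$ when $C$ is large enough. ∎

### F.2 Main Proof

**Part 1: Labeled objects.** Use Family I, and reveal all the signs of all $m$ objects. These signs are independent of $J$, and the judgments can be simulated from them. Given the signs and $J$, the labels are independent Laplace variables. The KL divergence of each from the centered Laplace law is

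$$
e^{-|Z|/b}+|Z|/b-1\le Z^2/(2b^2).
$$

Mutual information is at most the average divergence from any fixed reference law. Since $\mathbb EZ^2=1$, we get $I(J;A)\le32\varepsilon m$. Lemma F.1 gives $m\ge s\ln(d/B)/(64\varepsilon)$.

**Part 2: Active judgments.** Use Family I again. In any run, at most a fifth of the blocks contain more than $5K$ elements of $A$. At most a fifth receive more than $5N/s$ queries. Together with $\mathbb Ef\le1/5$, this gives a block $i$ and a value of $J_{-i}$ for which the following events hold jointly with probability at least $2/5$:

- $J_i\in A$;
- $A$ has at most $5K$ elements in block $i$;
- block $i$ receives at most $5N/s$ queries.

Fix this $i$ and $J_{-i}$. Modify the learner to output the part $A'$ of $A$ in block $i$, and to stop with $A'=\emptyset$ if either limit would be exceeded. Give it all labels and all signs outside the block for free, and let a query inside the block reveal the queried sign. With this information it can still simulate the original judgments.

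Let $P_j$ be the law of the transcript when $J_i=j$. Let $P_0$ be its law when $\xi_{J_i}$ in $Z$ is replaced by an independent hidden sign. The free information has the same law under $P_0$ and every $P_j$.

Given the free information, the signs in the block are independent across objects and features. They are all uniform, except for those of feature $j$ under $P_j$. The Laplace log-density is $1/b$-Lipschitz, so such a sign has log-odds $z$ with $|z|\le2/(b\sqrt s)$. The KL divergence from the uniform law to its law is

$$
\ln\cosh(z/2)\le z^2/8\le32\varepsilon/s .
$$

Repeating a query on the same object and feature adds nothing. By the chain rule,

$$
\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{5N}s\cdot\frac{32\varepsilon}s .
$$

We have $\frac1n\sum_jP_j(j\in A')\ge2/5$, while $\frac1n\sum_jP_0(j\in A')\le5K/n\le1/5$. Pinsker's and Jensen's inequalities imply

$$
\frac15\le\sqrt{\frac{80\varepsilon N}{ns^2}} .
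$$

Thus $N\ge ns^2/(2000\varepsilon)\ge ds/(4000\varepsilon)$.

**Part 3: Passive judgments.** A passive design does not depend on the instance. Some feature therefore receives $N_0\le N/d$ judgments in expectation. Take this feature as $a_0$ and use Family II.

Reveal the design, the labels, all the signs, and all judgments of the other features. Together these are independent of $J$. Given them and $J$, the judgments of $a_0$ are independent, and each has KL divergence at most $x_{a_0}^2$ from a random sign. Hence

$$
I(J;A)\le N_0\,\mathbb Ex_{a_0}^2=2\mu^2N_0\le\frac{N}{8sd}.
$$

Lemma F.1 gives $N\ge4ds^2\ln(d/B)$. Since $s\ge B/K$, all three claims follow. ∎

## G Proof of Theorem 4.1

Put $\Lambda=\sum_a\sqrt{c_a}\|w_a\|_2$. The analogue of (3) is

$$
\Lambda^2\le\Big(\sum_a\frac{c_ar_a}{\sigma_a^2}\Big)\Big(\sum_a\frac{\sigma_a^2\|w_a\|_2^2}{r_a}\Big).
$$

The decomposition in Appendix B holds for the inner product $\mathbb E\langle\cdot,\cdot\rangle$. The scaling argument of Appendix C therefore proves the bound on $L_c(B)$.

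Computing $L_c(B)$ is a second-order cone program. Its minimizers satisfy $\Lambda^2\le B\,\mathbb E\|Y\|_2^2$. The triangle inequality gives $(\mathbb E\|Y\|_2^2)^{1/2}\le R(w)^{1/2}+\sum_a\|w_a\|_2$, so its value is at least $\mathbb E\|Y\|_2^2/(1+B/\min_ac_a)$. It can thus be solved to relative accuracy $\varepsilon$ in polynomial time.

If the solution is $w=0$, return the zero predictor. Otherwise, for each $a$ with $w_a\ne0$, set $n_a=B\|w_a\|_2/(\sqrt{c_a}\Lambda)$ and draw $r_a\sim\mathrm{Poisson}(n_a)$ independently. Give each judgment of $a$ the coefficient $w_a/n_a$.

The expected cost is $\sum_ac_an_a=B$. Given the object, the prediction has mean $\sum_aw_ax_a$. By the compound Poisson variance formula, the expected loss is at most

$$
R(w)+\sum_a\frac{\|w_a\|_2^2}{n_a}=R(w)+\frac{\Lambda^2}{B}.
$$

For unit costs, instead make exactly $B$ draws with probabilities $\|w_a\|_2/\Lambda$, using coefficients $\Lambda w_a/(B\|w_a\|_2)$. The variance bound and the derandomization of Appendix C apply unchanged. ∎

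**Proof of Corollary 4.2.** Regard $\vartheta$ as the object and the targets as its label. The posterior mean is linear in the averaged outcomes of the chosen experiments, so the total posterior variance is $\min_w\ell(w,r)$. Dividing the outcomes by $\sigma\sqrt{1+\rho}$ gives Assumption 2.1 with $\gamma=1/(1+\rho)$. Theorem 4.1 with $B_0=B$ gives the upper bound.

For hardness, take all variables in Appendix D to be Gaussian. Each feature mean is then a linear function of a Gaussian vector and has variance at most $1-\gamma=\rho\gamma$. The noise variance is $\gamma$, so the instance belongs to the stated class. The proof of part 2 of Corollary 3.5 rules out every constant ratio below $1/\gamma=1+\rho$. ∎
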